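\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\W}{\bm{W}}
\newcommand{\F}{\bm{F}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\dd}{\bm{\delta}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\uu}{\bm{u}}
\newcommand{\res}{\bm{e}}
\newcommand{\ts}{\tau_s}
\newcommand{\te}{\tau_\epsilon}
\newcommand{\se}{\sigma_\epsilon}
\newcommand{\sR}{\bar\sigma_{RSR}}
\newcommand{\sN}{\bar\sigma_{NS}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\title[The Variance Inequality for Restricted Spatial Regression]{Restricted Spatial Regression:\\ A Short Proof of the Posterior Variance Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

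\begin{document}

\begin{abstract}
Restricted spatial regression (RSR) constrains a spatial random effect to be orthogonal to the covariates. Khan and Calder proved that a Bayesian RSR model has the same posterior mean for the regression coefficients as the non-spatial model and, under a condition on the ratio of the precision parameters, a posterior variance that is no larger. We give a short proof which conditions on the random effect instead of integrating it out. The posterior moments then exist because they are prior averages of bounded functions, and the variance comparison is one integration by parts in one variable. The proof needs fewer assumptions and gives an exact formula for the difference of the two variances. It applies without change to non-Gaussian random effects.

\medskip
\noindent{\sc Keywords:} Spatial Confounding; Bayesian; Linear Mixed Models; Stein's Identity
\end{abstract}

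\maketitle

\section{Introduction}

Regression models for spatial data commonly include a random effect to absorb dependence that the covariates leave unexplained. When the covariates are themselves spatially structured, adding this effect can change the estimated coefficients considerably \citep{Clayton}, a phenomenon known as spatial confounding. In response, \citet{Reich} proposed confining the random effect to the orthogonal complement of the covariates. The approach was developed further by \citet{Hodges} and \citet{Hughes}, and is now called restricted spatial regression (RSR).

RSR was meant to retain the non-spatial point estimates while reporting greater uncertainty about them. \citet{Hanks} found that its credible intervals can be too narrow, and \citet{KC} supplied a mathematical explanation for Gaussian responses. Their main result, Theorem~2 of their paper, gives a condition under which the RSR posterior variances are at most the non-spatial ones. It rests on their Theorem~1, which establishes the existence and form of the posterior moments. Most of the proof is spent estimating the integral that remains once the random effect has been marginalized.

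In this paper we prove both theorems without that marginalization. We write the random effect as $\ts^{-1/2}$ times a vector whose prior does not involve the precision $\ts$. Given this vector and $\ts$, the model is a textbook linear regression whose marginal likelihood is bounded, which settles existence. Integrating by parts against the gamma prior on $\ts$ then gives the inequality, together with its remainder term.

Section~\ref{sec:back} describes the model and the earlier arguments. Section~\ref{sec:res} states the results, and Section~\ref{sec:disc} compares the two proofs. The assumptions are collected in Appendix~\ref{app:cond}. Appendix~\ref{app:proofs} contains the proofs, with the complete proof of the main result in Sections~\ref{pf1} and~\ref{pf2}.

\section{Background}\label{sec:back}

\subsection{Restricted Spatial Regression Models}

Let $\Y\in\mathbb{R}^n$ be the response, $\X$ an $n\times p$ design matrix, $\W$ an $n\times q$ matrix of basis vectors, and $\F$ a symmetric non-negative definite $q\times q$ matrix of rank $k$. Consider the model
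\begin{equation}\label{model}
\begin{gathered}
\Y=\X\bb+\W\dd+\bm{\epsilon},\qquad \bm{\epsilon}\sim N(\bm{0},\te^{-1}\bm{I}),\\
p(\dd\mid\ts)\propto\ts^{k/2}\exp\{-\tfrac12\ts\,\dd^T\F\dd\}.
\end{gathered}
\end{equation}
The prior on $\bb$ is flat. The precisions $\te$ and $\ts$ have independent gamma priors with shapes $a_\epsilon,a_s>0$ and scales $b_\epsilon,b_s>0$, so the prior mean of $\ts$ is $\E[\ts]=a_sb_s$.

\begin{defn}[\citealp{KC}]
Model \eqref{model} is an \emph{RSR model} if $\X^T\W=\bm{0}$. Deleting the term $\W\dd$, and keeping the priors on $\bb$ and $\te$, gives the corresponding \emph{non-spatial} (NS) model.
\end{defn}

The models of \citet{Reich} and \citet{Hughes} are of this form, with $\F=\W^T\bm{Q}\W$ for a graph Laplacian $\bm{Q}$. We write $\mathcal{C}(\bm{M})$ for the column space of a matrix $\bm{M}$ and $\bm{P}_M^\perp$ for the projection onto its orthogonal complement. We also set
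\[
\hat{\bb}=(\X^T\X)^{-1}\X^T\Y,\qquad \se=1/\te,\qquad r=\ts/\te .
\]
The posterior means of the error variance $\se$ in the two models are denoted by $\sR$ and $\sN$. Posterior quantities without a label refer to the RSR model.

\subsection{Existing Arguments}

The conditional posterior of $\bb$ given the precisions is known to be normal and centered at $\hat{\bb}$ \citep{Reich,Hanks,Bradley}. The work lies in averaging over the precisions. \citet{KC} integrate out $\dd$, which produces the determinant and the inverse of $\W^T\W+r\F$. They prove one lemma to control each, divide the range of $(\ts,\te)$ into three regions, and use H\"older's inequality and logarithmic bounds to show that $\sR$ is finite. The estimate is invoked a second time for $\E[r\mid\Y]$. Finally, they find the distribution of $\se$ given $r$ and compare means through the monotonicity of an auxiliary rational function.

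We know of no other proof of this inequality. The recent review by \citet{Pim} refers to \citet{KC} for the Bayesian theory. \citet{ZV} prove related results for frequentist intervals, which involve no posterior averaging. General theorems on posterior propriety in mixed models \citep{Sun} offer another approach to the existence of moments, but they do not compare the two models.

The tools we use are standard. Separating a random effect from its scale is the non-centered parameterization of the Markov chain Monte Carlo literature \citep{PRS}. Bounding the likelihood and integrating against a proper prior is a familiar route to propriety \citep[for a mixed model example, see][Section~2.1]{Cruz}. The integration by parts formula is the gamma version of Stein's identity \citep{Hudson}, and we prove it where it is needed. Our contribution is the observation that this identity, applied to the scale of the random effect, is the variance comparison.

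\section{Consequences of Rescaling the Random Effect}\label{sec:res}

Our theorems are numbered to match those in the arXiv version of \citet{KC}. Conditions (C1)--(C3) are listed in Appendix~\ref{app:cond}, where we check that they follow from the assumptions of that paper. Throughout,
\[
\alpha=a_\epsilon+\tfrac12(n-p-q+k).
\]

\subsection{Moments and Tails of the Marginal Posterior Distribution}

The first theorem reduces the comparison of the two models to a comparison of two numbers.

\begin{thm}\label{thm1}
An RSR model satisfying (C1) and (C2) has a proper posterior distribution. Moreover, $\sR<\infty$ if and only if $\alpha>1$, and in that case
\[
\E[\bb\mid\Y]=\hat{\bb},\qquad \Var[\bb\mid\Y]=(\X^T\X)^{-1}\,\sR .
\]
\noindent\textit{Proof}: Given in Appendix~\ref{pf1}.
\end{thm}

The same formulas hold in the NS model with $\sN$ in place of $\sR$. We can now state the main result.

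\begin{thm}\label{thm2}
Consider an RSR model satisfying (C1)--(C3) with $\F$ positive definite, and let $\rho=\E[r\mid\Y]/\E[\ts]$. Then
\begin{equation}\label{identity}
(\alpha-1+2a_s)(\sN-\sR)=2a_s(\sN-\rho)+\tfrac12\E\big[\|\W\dd\|^2\mid\Y\big],
\end{equation}
and every term is finite. In particular, if $\E[r\mid\Y]/\E[\ts]\le\sN$, then
\[
\Var_{RSR}[\beta_i\mid\Y]\le\Var_{NS}[\beta_i\mid\Y],\qquad i=1,\dots,p .
\]
\noindent\textit{Proof}: Given in Appendix~\ref{pf2}.
\end{thm}

The last assertion contains Theorem~2 of \citet{KC}, who assume in addition that $\W$ has orthonormal columns and that $\rho<\sN$ strictly.

Khan and Calder also show, for $p=1$, that the tails of the RSR posterior density are at most a constant multiple of the NS tails. This plays no part in the proof of Theorem~\ref{thm2}, but the same conditioning gives the exact limiting ratio. Let $m_{NS}$ and $m_{RSR}$ be the marginal likelihoods of the two models, computed with Lebesgue measure for $\bb$ and all other priors normalized. Their ratio $\Lambda=m_{NS}/m_{RSR}$ is the Bayes factor in favor of the NS model.

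\begin{thm}\label{thm3}
Consider an RSR model satisfying (C1) and (C2) with $\F$ positive definite. Let $g$ and $h$ be the marginal posterior densities of $\bb$ in the RSR and NS models. Then $g/h$ is bounded, and $g(\bb)/h(\bb)\to\Lambda$ as $\|\bb\|\to\infty$.

\noindent\textit{Proof}: Given in Appendix~\ref{pf3}.
\end{thm}

\begin{cor}\label{cor1}
Suppose also that $p=1$, and let $G$ and $H$ be the distribution functions of $g$ and $h$. Then
\[
\lim_{\beta\to-\infty}\frac{G(\beta)}{H(\beta)}=\lim_{\beta\to\infty}\frac{1-G(\beta)}{1-H(\beta)}=\Lambda .
\]
If $\Lambda<1$, then at all levels sufficiently close to one, the equal-tailed RSR credible interval lies inside the NS interval. If $\Lambda>1$, the inclusion is reversed.

\noindent\textit{Proof}: Given in Appendix~\ref{pf3}.
\end{cor}

\subsection{Implications of the Identity}

Because \eqref{identity} is an equality, it tells us exactly when the variances are ordered:
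\[
\sR\le\sN\quad\Longleftrightarrow\quad \rho\le\sN+\frac{\E[\|\W\dd\|^2\mid\Y]}{4a_s}.
\]
The condition of Khan and Calder results from dropping the last term. They remark at the end of their proof that their condition can be relaxed, and the display above quantifies this. Some condition is necessary: if $\W^T\Y=\bm{0}$, so that the basis vectors explain none of the response, then $\sR>\sN$ (see the end of Appendix~\ref{pf2}).

The identity does not depend on the random effect being Gaussian. Replace $\W\dd$ in \eqref{model} by $\ts^{-1/2}\bm{v}$, where $\bm{v}$ has any proper prior on $\mathcal{C}(\X)^\perp$ and is \emph{a priori} independent of the other parameters. The proofs of Theorems~\ref{thm1}--\ref{thm3} then apply with $\bm{v}$ in place of $\W\uu$ and with $\alpha=a_\epsilon+(n-p)/2$. No prior moments of $\bm{v}$ are required. This covers heavy-tailed random effects, as well as restricted Mat\'ern fields with a proper prior on the range parameter.

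\section{Discussion}\label{sec:disc}

The two proofs differ in the order of integration. Integrating out $\dd$ first couples $\ts$ and $\te$ through a $q\times q$ matrix. The matrix lemmas and the case analysis of \citet{KC} are needed to control this coupling, and their final comparison is elementary once that has been done. Integrating out $\te$ first leaves a power of a single scalar $S$, which the prior on $\te$ keeps away from zero. Every integrability question is then answered by the bound $S\ge1/b_\epsilon$, and the comparison comes from differentiating $S$. We never need the marginal posterior of $(\ts,\te)$, the change of variables to $r$, or the auxiliary function.

The argument also isolates what the result depends on: Gaussian errors, orthogonality to the covariates, and gamma priors on the two precisions. The spatial structure of $\W$ and $\F$ affects the values of the terms in \eqref{identity} but not its form. Since we use conjugacy for $\bb$ and $\te$, the proof does not cover the count models that Khan and Calder examine by simulation.

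\appendix

\section{Conditions}\label{app:cond}

\begin{enumerate}
\item[(C1)] $\F$ is symmetric and non-negative definite, with rank $k$.
\item[(C2)] $\operatorname{rank}(\X)=p$ and $\operatorname{rank}(\W)=q$, where $1\le q\le n-p$.
\item[(C3)] $\alpha>1$, that is, $2a_\epsilon+(n-p-q)+k>2$.
\end{enumerate}

\citet{KC} assume (C1) and (C2), and that either $k\ge2$, or $k=1$ and $a_\epsilon+n-p-q>1$. Each alternative implies (C3), because $a_\epsilon>0$ and $n-p-q\ge0$. For their Theorems~1 and~3 they also assume that $\F$ commutes with $\W^T\W$. We do not need this.

\section{Proofs of Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm1}}\label{pf1}

\begin{proof}
Write $\dd=\bm{N}\bm{\gamma}+\ts^{-1/2}\uu$, where the columns of $\bm{N}$ are an orthonormal basis of $\ker\F$ and $\uu\in\mathcal{C}(\F)$. (The first term is absent when $\F$ is positive definite.) The Jacobian $\ts^{-k/2}$ cancels the factor $\ts^{k/2}$ in \eqref{model}. Hence $\bm{\gamma}$ has a flat prior, and $\uu$ has the proper prior proportional to $\exp\{-\uu^T\F\uu/2\}$ on $\mathcal{C}(\F)$, independently of $\ts$. Let $\E_0$ denote expectation over $(\ts,\uu)$ under the prior, and put $\et=\ts^{-1/2}\W\uu$.

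Given $(\ts,\uu)$, the model is an ordinary regression of $\Y-\et$ on $\bm{T}=[\X\ \ \W\bm{N}]$, which has full column rank $p+q-k$. Multiply the likelihood by the prior density of $\te$ and integrate out the coefficients $(\bb,\bm{\gamma})$. Up to a factor free of all parameters, the result is
\[
\te^{\alpha-1}e^{-\te S},\qquad\text{where}\quad S=\frac1{b_\epsilon}+\frac12\|\bm{P}_T^\perp(\Y-\et)\|^2\ \ge\ \frac1{b_\epsilon}.
\]
This gamma kernel integrates over $\te$ to $\Gamma(\alpha)S^{-\alpha}$. Since $S^{-\alpha}$ is positive and bounded, the posterior is proper, and for functions $\phi$ of $(\ts,\uu)$,
\begin{equation}\label{weight}
\E[\phi\mid\Y]=\frac{\E_0[\phi\,S^{-\alpha}]}{\E_0[S^{-\alpha}]}.
\end{equation}
The same kernel shows that the conditional mean of $\se$ is infinite if $\alpha\le1$, and otherwise is
\begin{equation}\label{cond}
\E[\se\mid\ts,\uu,\Y]=\frac{S}{\alpha-1}.
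\end{equation}
In the latter case $S^{1-\alpha}$ is bounded, so $\sR<\infty$ by \eqref{weight}.

Finally, $\X^T\W=\bm{0}$ gives $\bb\mid\dd,\ts,\te,\Y\sim N(\hat{\bb},\se(\X^T\X)^{-1})$. The mean does not depend on the conditioning parameters, so averaging over them yields both moment formulas.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{pf2}

\begin{proof}
Now $\bm{T}=\X$ and $\et=\W\dd$. With $\res=\Y-\X\hat{\bb}$, we have $S=1/b_\epsilon+\|\res-\et\|^2/2$. Setting $\et=\bm{0}$ in the preceding calculation gives the NS model, so
\[
\sN=\frac{S_0}{\alpha-1},\qquad\text{where}\quad S_0=\frac1{b_\epsilon}+\frac12\|\res\|^2 .
\]

Fix $\uu$ and regard $f=S^{1-\alpha}/(\alpha-1)$ as a function of $\ts$. Since $2\ts\,\partial\et/\partial\ts=-\et$,
\begin{equation}\label{deriv}
2\ts f'=S^{-\alpha}\,\et^T(\et-\res)=S^{-\alpha}\big(S-S_0+\tfrac12\|\et\|^2\big).
\end{equation}
Both $f$ and the three terms on the right are bounded uniformly in $(\ts,\uu)$, because $S\ge1/b_\epsilon$ and $\|\et\|^2\le2\|\res-\et\|^2+2\|\res\|^2\le4S+4S_0$.

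It follows that $\ts^{a_s}e^{-\ts/b_s}f$ vanishes at $0$ and at $\infty$, so its derivative integrates to zero. After averaging over $\uu$, this reads
\[
\E_0\big[(\ts/b_s-a_s)f\big]=\E_0[\ts f'],
\]
with every term integrable. Substitute \eqref{deriv}, divide by $\E_0[S^{-\alpha}]$, and use \eqref{weight}:
\[
2\,\E\Big[\Big(\frac{\ts}{b_s}-a_s\Big)\frac{S}{\alpha-1}\,\Big|\,\Y\Big]=\E\big[S-S_0+\tfrac12\|\et\|^2\mid\Y\big].
\]
By \eqref{cond}, we may replace $S$ by $(\alpha-1)\se$ on both sides. As $\ts\se=r$ and $\E[r\mid\Y]=a_sb_s\rho$, we obtain
\[
2a_s(\rho-\sR)=(\alpha-1)(\sR-\sN)+\tfrac12\E\big[\|\et\|^2\mid\Y\big],
\]
which rearranges to \eqref{identity}. If $\rho\le\sN$, the right side of \eqref{identity} is non-negative. Hence $\sR\le\sN$, and Theorem~\ref{thm1} gives the ordering of the variances.
\end{proof}

To see that the ordering can fail, suppose $\W^T\Y=\bm{0}$. Then $\res^T\et=0$, so $S=S_0+\|\et\|^2/2>S_0$ almost surely, and \eqref{cond} gives $\sR>\sN$.

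\subsection{Proof of Theorem~\ref{thm3} and Corollary~\ref{cor1}}\label{pf3}

\begin{proof}
Take $S$ and $S_0$ as in Section~\ref{pf2}; their definitions do not require (C3). Put $R=\|\X(\bb-\hat{\bb})\|^2/2$ and $d=a_\epsilon+n/2=\alpha+p/2$. By orthogonality,
\[
\frac1{b_\epsilon}+\frac12\|\Y-\X\bb-\et\|^2=S+R .
\]
Integrating out $\te$ therefore leaves the unnormalized densities $\E_0[(S+R)^{-d}]$ and $(S_0+R)^{-d}$, with the same constant factor omitted from each. Rescaling $\bb-\hat{\bb}$ by $S^{1/2}$ shows that $\int(S+R)^{-d}\,\mathrm{d}\bb=cS^{-\alpha}$, where $c\in(0,\infty)$ does not depend on $S$. Thus $\Lambda=S_0^{-\alpha}/\E_0[S^{-\alpha}]$ and
\[
\frac{g(\bb)}{h(\bb)}=\Lambda\,\E_0\bigg[\Big(\frac{S_0+R}{S+R}\Big)^{d}\bigg].
\]
The fraction inside the expectation is at most $b_\epsilon S_0$ and tends to $1$ as $\|\bb\|\to\infty$. Bounded convergence proves the theorem.

For $p=1$ and any $\varepsilon>0$, we have $(\Lambda-\varepsilon)h\le g\le(\Lambda+\varepsilon)h$ outside a bounded interval. Integrating over each tail gives the limits in the corollary. If $\Lambda<1$, then $G<H$ far to the left and $1-G<1-H$ far to the right, so the extreme quantiles of $G$ lie between the corresponding quantiles of $H$. If $\Lambda>1$, the roles of $G$ and $H$ are exchanged.
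\end{proof}

Corollary~1 of \citet{KC} orders the tails under a condition $D_g^*>K(C_q,D_h)$. In our notation their constants are $D_g^*=m_{RSR}/|\F|^{1/2}$ and $K(C_q,D_h)=m_{NS}/C_q^{1/2}$, where $C_q>0$ satisfies $|\W^T\W+r\F|>C_q(1+r^q)$ for all $r>0$. Letting $r\to\infty$ gives $C_q\le|\F|$. Their condition therefore implies $\Lambda<1$, and our Corollary~\ref{cor1} contains theirs.

\end{document}
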